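# How Many Bits Does Depth Cost? Tight Bounds for Tensor-Parallel Communication in Stable Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-parallel forward pass of depth $N$ makes $N$ all-reduce calls. Echo sends them at four bits per value and proves, under a noise model, that the first-order output error does not grow with $N$. We ask how many bits *any* protocol needs to keep the true output within a small constant relative error, for real-valued residual networks of width at least $6\log_2N$. Under Echo's regularity and stability hypotheses, every deterministic protocol on a fixed number of GPUs needs $\Omega(\log N)$ bits per value, and every randomized protocol needs $\Omega(1)$. Interaction and local computation are unrestricted. Both bounds are tight when the hypotheses hold in operator norm and the per-GPU blocks are Lipschitz and bounded along the trajectory. The deterministic rate on two GPUs is then $\frac12\log_2N+O(\log\log N)$. We also treat the class in which this stability extends to a fixed relative neighborhood of the trajectory, and the hidden state need only grow like the square root of depth. There the optimal randomized rate is $\Theta(N^{-1/3})$ bits per value, for any number of GPUs. The results are worst-case and asymptotic. The hard networks are constructions, not trained transformers.

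**Keywords:** Tensor parallelism, communication complexity, error feedback, lower bounds, residual networks.

## 1 Introduction

In tensor parallelism, each of $P$ GPUs holds one shard of every block, and an all-reduce adds the outputs of the shards. The Echo method of Xie, Xie, Lin and Toh [1] quantizes this all-reduce and returns each rounding error to later calls. Its analysis assumes that the hidden state gains energy steadily and that the Jacobians along the exact trajectory do not keep amplifying a deviation. It also models rounding errors as centered noise. The linearized relative error is then bounded independently of depth.

This leaves the required bit width open in both directions. A fixed width might be too small, because the second-order remainder in [1] carries a factor $\sqrt N$. That factor is shown there to be sharp for Echo's recursion, but another protocol might avoid it. A fixed width might also be wasteful, because a late block changes the hidden state by only a small fraction of its norm.

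Both possibilities occur. The outcome depends on whether the protocol is randomized and on where the network is stable. The table gives the optimal number of bits per value for the classes of Sec. 3, with $P$ and a sufficiently small relative error fixed.

| | Stable on the trajectory | Stable in a fixed neighborhood |
|---|---|---|
| Deterministic | $\Theta(\log N)$ | $\Theta(1)$ |
| Randomized | $\Theta(1)$ | $\Theta(N^{-1/3})$ |

This paper makes three contributions, all for width at least $6\log_2N$.

1. A deterministic lower bound within the network hypotheses of [1]. No fixed bit width works at all depths. On two GPUs each doubling of depth costs half a bit to leading order, and this constant is optimal for our class.
2. A randomized lower bound within the same hypotheses. No accurate protocol improves Echo's communication volume by more than a constant factor, for any number of GPUs.
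3. A protocol that sends $O(N^{-1/3})$ bits per value under neighborhood stability, with a matching lower bound. This lower bound uses a growth condition weaker than the one in [1].

The upper bounds need operator-norm stability and bounds on the individual shards, which [1] does not assume.

## 2 Related Work

Three lines of work bear on these results.

The first analyzes error compensation. Error feedback was used for gradients by Seide et al. [2], and our exchange step is the two-sided form of Tang et al. [3]. Recent papers study the tradeoff between depth and precision in quantized networks [4, 5] and the limits of layer-wise compensation [6]. They concern specified forms of quantized computation. The closest result is the sharpness proposition of [1], which shows how curvature enlarges an error injected by Echo. It suggested our amplifier. To obtain a bound on all protocols, we must also hide the amplified quantity from every GPU.

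The second is the communication complexity of numerical problems, including optimization [7] and linear systems [8]. Our randomized lower bound embeds a many-party, vector-valued relative of the Gap-Hamming problem [9]. Its information inequality is due to Hadar, Liu, Polyanskiy and Shayevitz [10], building on [11]. Isolating one party follows the idea of symmetrization [12]. Computing a product by a commutator is also classical [13].

The third is randomized numerical integration. Randomization improves the convergence order of initial-value solvers by one half when the cost is function evaluations [14]. The exponent in our protocol has the same origin. We remove bias with the single-term estimator of Rhee and Glynn [15], and multilevel debiasing has also been applied to compressed gradients [16]. We know of no earlier matching bounds on the bits needed to evaluate a worst-case stable residual network from its shards.

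## 3 Problem Formulation

### 3.1 Sharded residual networks

Write $|x|=\|x\|_2/\sqrt d$ for $x\in\mathbb R^d$, write $\|\cdot\|$ for the operator norm, and set $s_k=\sqrt{k+1}$. GPU $i$ holds twice continuously differentiable maps $F_{k,i}:\mathbb R^d\to\mathbb R^d$. From a public $z_0$, the exact pass is
$$z_{k+1}=z_k+F_k(z_k),\qquad F_k=\sum_{i=1}^PF_{k,i},\qquad 0\le k<N.$$
Boldface denotes a tuple with one entry per GPU, and
$$\|\mathbf e\|_*=\Big(\sum_i|e_i|^2\Big)^{1/2}+\Big|\sum_ie_i\Big|.$$
The class $\mathcal N_L(r)$ consists of the networks with the following properties at every site.

- **(H1) Scale.** $s_k/L\le|z_k|\le Ls_k$ and $\|\mathbf F_k(z_k)\|_*\le L$.
- **(H2) Smoothness.** For all $x,y$, we have $\|\mathbf F_k(x)-\mathbf F_k(y)\|_*\le L|x-y|/s_k$ and $\|F_k'(x)-F_k'(y)\|\le L|x-y|/s_k^2$.
- **(H3) Stability.** There are $\nu_k\in[s_k/L,Ls_k]$ such that $\|I+F_k'(x)\|\le\nu_{k+1}/\nu_k$ whenever $|x-z_k|\le rs_k$.

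We call $r$ the *stability radius*. The analysis of [1] corresponds to $r=0$. With $\sigma_k=|z_k|$, $\Delta_k=\sigma_{k+1}^2-\sigma_k^2$ and $J_k=F_k'(z_k)$, it assumes:

- **(R1)** $0<\Delta_{\min}\le\Delta_k\le\Delta_{\max}$.
- **(R2)** $\|J_k\|_F^2/d\le C_0\Delta_k/\sigma_k^2$.
- **(R3)** The second derivative of $F_k$ is at most $\bar h/\sigma_k^2$ in the norm $|\cdot|$.
- **Bounded reinforcement.** $\mathbb E|(I+J_k)v|^2\le(1+\varepsilon_k)(\sigma_{k+1}^2/\sigma_k^2)\,\mathbb E|v|^2$ for a specified family of random deviations $v$, where $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k\le\Lambda$.

### 3.2 Protocols and their rate

GPUs exchange bits over point-to-point links. The *view* $\Pi_i$ of GPU $i$ is the string of bits it has sent and received. Its view and a shared random string determine whether it next sends, receives or halts, and with which peer. The bits it sends and its output may also depend on all of its shards, in any Borel manner. A deterministic protocol has no random string.

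A protocol has *cost* $T$ if it always finishes within $T$ bits in total, on inputs inside or outside the class. It is *$\epsilon$-accurate* if, for each network in the class, with probability at least $2/3$ every GPU outputs a vector within $\epsilon|z_N|$ of $z_N$. Its *rate* is
$$\frac{T}{2(P-1)Nd}.$$
A $b$-bit all-to-all followed by a $b$-bit all-gather at every site has rate $b$. Let $R_{\rm det}$ and $R_{\rm rand}$ be the smallest rates of $\epsilon$-accurate deterministic and randomized protocols for $\mathcal N_L(r)$.

## 4 Debiased Error Feedback

### 4.1 The exchange step

The GPUs keep a public vector $p$ and private residuals $e_i$, starting from $p=z_0$ and $\mathbf e=0$. Together these represent $y=p+\sum_ie_i$.

In $\mathrm{Exchange}(\tau)$, GPU $i$ rounds $e_i$ to a grid vector $q_i$ and sends it to GPU $P$. That GPU rounds $q=\sum_iq_i$ to the nearest $\hat q\in\tau\mathbb Z^d$ and sends $\hat q$ to the others. The updates are
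$$p\leftarrow p+\hat q,\qquad e_i\leftarrow e_i-q_i+\mathbf 1_{i=P}(q-\hat q).$$
They leave $y$ unchanged.

The deterministic exchange takes the nearest $q_i\in(\tau/P)\mathbb Z^d$. The randomized exchange rounds each coordinate independently and without bias to an adjacent multiple of $\tau/\sqrt P$.

### 4.2 The deterministic protocol

At site $k$, each GPU adds $F_{k,i}(p)$ to its residual, and the group runs one deterministic exchange. The tolerance grows linearly with the site index. This is ordinary error feedback with a graded version of the early-site 8-bit policy of [1]. Its role is to show that the lower bound is tight.

### 4.3 The randomized protocol

To send less than one bit per value, we skip exchanges and then remove the resulting bias.

Fix $h\in(0,1]$ and cut the pass into consecutive windows. A window starting at site $k_0$ has
$$s=s_{k_0},\qquad \text{length }w=\lceil hs\rceil,\qquad \text{base tolerance }\tau_0=h^2s^2/w.$$
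The last window is truncated at $N$ and keeps these parameters.

A *sweep at level $\ell$* runs through the window on a copy of $(p,\mathbf e)$, with $\tau=2^{-\ell}\tau_0$. It calls the randomized $\mathrm{Exchange}(\tau)$ before the first site and before every $\lceil\tau\rceil$-th site after it. At each site it adds $\mathbf F_k(p)$ to $\mathbf e$. It returns the tuple $\mathbf Y_\ell$ of these additions, summed over the window.

**Algorithm 1 (one window).**

1. Run the randomized $\mathrm{Exchange}(\tau_0)$.
2. Draw a shared level $\ell\ge1$ with probability $2\cdot3^{-\ell}$.
3. Run three independent sweeps, at levels $0$, $\ell-1$ and $\ell$.
4. Add $\hat{\mathbf Y}=\mathbf Y_0+\frac{3^\ell}{2}(\mathbf Y_\ell-\mathbf Y_{\ell-1})$ to $\mathbf e$.

After the last window the GPUs run $\mathrm{Exchange}(1/(30L))$ and output $p$. Every shard is evaluated three times, and no derivative is used.

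## 5 Theoretical Guarantees

### 5.1 The precision a pass must keep

There are absolute constants $L_0\ge1$ and $\epsilon_0>0$ for which the results below hold whenever
$$L\ge L_0,\quad P\ge2,\quad d\ge6\log_2N,\quad 0\le r\le1,\quad N^{-1/2}\le\epsilon\le\epsilon_0.\tag{1}$$
Both rates are governed by
$$\gamma=\min\{\epsilon,\ \max\{r,N^{-1/2}\}\},\qquad\lambda=\log_2(1/\gamma).$$
The quantity $\gamma$ is the relative precision needed during the pass. A deviation below $r$ is controlled by stability. A deviation below $N^{-1/2}$ is too small for curvature to enlarge by more than a constant factor. Lemma 2 shows that a deviation sufficiently above both thresholds can be enlarged to constant size.

### 5.2 Optimal rates

**Theorem 1 (deterministic rate).** *Under (1), with $C$ absolute and $C_L$ depending only on $L$,*
$$\frac{P}{2(P-1)}\big(\lambda-\log_2\lambda-2\log_2P-C\big)\ \le\ R_{\rm det}\ \le\ \lambda+\tfrac12\log_2P+C_L.$$
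*In particular, for $P=2$, $r=0$ and fixed $L$, we have $R_{\rm det}=\frac12\log_2N+O(\log\log N)$.*

**Theorem 2 (randomized rate).** *Under (1), with $c>0$ absolute and $C_L$ depending only on $L$,*
$$c\,(N\gamma^2)^{-1/3}\ \le\ R_{\rm rand}\ \le\ C_L\,(N\gamma^2)^{-1/3}.$$
*For fixed $L$, the optimal total is therefore $\Theta(Pd\,(N/\gamma)^{2/3})$ bits.*

**Corollary 1 (limits under Echo's hypotheses).** *Assume (1) and $r=0$. Both lower bounds remain valid if accuracy is required only on those networks of $\mathcal N_L(0)$ that satisfy R1–R3 and bounded reinforcement for every deviation $v$, with suitable absolute constants. For fixed $P$, the deterministic rate is thus $\Omega(\log N)$. For every $P$, the randomized rate is at least $c$.*

The hard networks have two stages. First, small translations and rotations held by different GPUs accumulate inner products of their private data. Then a public amplifier turns a small gap in these inner products into a constant gap at the output. After rescaling, the amplifier is a translation near every admissible trajectory. All of its expansion takes place between those trajectories, where the stability assumption does not apply.

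### 5.3 Scope

Corollary 1 does not contradict the propagation theorem of [1], which bounds a linearization under a noise model. It shows that no deterministic quantizer or compensator of fixed rate can extend that theorem to the true output error.

Our blocks are smooth maps with the derivative scaling of a pre-normalization network. They are not built from normalization, attention and MLP layers. Arithmetic is exact, and the constants are too large to say anything about a model with $N=56$. For $P>2$, the leading constants in Theorem 1 differ by a factor below two. For $\gamma>N^{-1/2}$, the randomized hard networks are shown to satisfy H1 but not R1.

## 6 Conclusion

Under stability on the trajectory alone, a constant bit width is the best order a randomized protocol can reach, and no deterministic protocol reaches it. Operator-norm stability near the trajectory, together with Lipschitz shards, lowers the optimal randomized rate to $N^{-1/3}$. This makes the stability radius of trained models a useful quantity to measure.

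## References

1. X. Xie, X. Xie, Z. Lin, K.-C. Toh. Echo: Error-compensated 4-bit tensor-parallel communication for LLM training and inference. arXiv:2610.14277, 2026.
2. F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
3. H. Tang et al. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. ICML, 2019.
4. M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.
5. K. S. Patel, M. Soltanalian. Scaling laws for quantized neural computation: Geometry, synthesis, and execution. arXiv:2612.00664, 2026.
6. T. Guo. When does compensating inherited quantization error help? arXiv:2610.16020, 2026.
7. D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
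8. S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. arXiv:1906.05832.
9. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
10. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019. arXiv:1901.09100.
11. J. Liu, P. Cuff, S. Verdú. Secret key generation with limited interaction. IEEE Trans. Inf. Theory, 2017.
12. J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA, 2012.
13. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.
14. S. Heinrich, B. Milla. The randomized complexity of initial value problems. J. Complexity, 2008.
15. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.
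16. Z. Zukerman, B. Hamoud, K. Y. Levy. Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning. ICML, 2025.
17. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

## Appendix A. Complete Theoretical Proofs

### A.1 Notation and cited results

Constants $c,C$ are absolute in the lower bounds and may depend on $L$ in the upper bounds. By (1), $N^{-1/2}\le\gamma\le\epsilon_0$. Taking $\epsilon_0$ small therefore makes $\gamma$ small and makes $N$, $d$ and $\lambda$ large. On $\mathbb R^m$ and $\mathbb C^m$, the norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$ average over the $m$ coordinates. A dot denotes the unnormalized inner product.

We use the standard properties of a deterministic protocol.

- The possible complete views of a GPU form a prefix-free set, and their lengths satisfy $\sum_i\operatorname{len}\Pi_i\le2T$.
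- $\Pi_i$ is the transcript of a two-party protocol between GPU $i$ and all the others.
- The inputs producing a realizable tuple of views $(\omega_i)$ form a product $\prod_iA_i(\omega_i)$. Here $A_i(\omega_i)$ is the set of inputs with which GPU $i$ would send the bits recorded in $\omega_i$.

**Fact 1 (Blaschke–Santaló [17]).** An origin-symmetric convex body $B\subset\mathbb R^D$ and its polar satisfy $\operatorname{vol}B\operatorname{vol}B^\circ\le(\operatorname{vol}B_2^D)^2\le(2\pi e/D)^D$, where $B_2^D$ is the Euclidean unit ball.

Suppose $S,S'$ are bounded and measurable, with $|(a-a')\cdot y|\le t$ for all $a,a'\in S$ and $y\in S'$. Applying Fact 1 to the closed convex hull of $S-S$ gives
$$\operatorname{vol}S\,\operatorname{vol}S'\le(2\pi et/D)^D.\tag{2}$$

**Fact 2 ([10], inequality (10)).** Under $\mathbb P_\rho$, let $(a,b)$ consist of independent pairs of uniform signs, each pair with correlation $\rho$. The transcript $\Pi$ of any interactive protocol between the holders of $a$ and $b$ satisfies
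$$\mathrm{KL}\big(\mathbb P_\rho^{\,b,\Pi}\,\big\|\,\mathbb P_0^{\,b,\Pi}\big)\le\rho^2I_\rho(\Pi;a,b).$$
Information is measured in bits, so for prefix-free transcripts the right side is at most $\rho^2\,\mathbb E_\rho\operatorname{len}\Pi$.

### A.2 Safe deviations and amplified deviations

**Lemma 1 (safe deviations).** *Let $M=Le^{2L^3}$. Every network in $\mathcal N_L(r)$ has scales $\bar\nu_k\in[s_k/M,Ms_k]$ such that $\operatorname{dev}_k(x)=|x-z_k|/\bar\nu_k$ satisfies*
$$\operatorname{dev}_{k+1}(x+F_k(x))\le\operatorname{dev}_k(x)\quad\text{whenever }|x-z_k|\le\gamma s_k.$$

*Proof.* By the mean value inequality, it suffices to bound $\|I+F_k'\|$ by $\bar\nu_{k+1}/\bar\nu_k$ on this ball. If $\gamma\le r$, take $\bar\nu=\nu$. Otherwise $\gamma=N^{-1/2}$. Then H2, H3 and $\nu_{k+1}/\nu_k\ge L^{-2}$ give
$$\|I+F_k'(x)\|\le\frac{\nu_{k+1}}{\nu_k}\Big(1+\frac{L^3}{s_k\sqrt N}\Big).$$
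Take $\bar\nu_k=\nu_k\prod_{j<k}(1+L^3/(s_j\sqrt N))$ and use $\sum_{j<N}1/s_j\le2\sqrt N$. ∎

Put $\gamma'=\gamma/(2LM)$, and call $x$ *safe at site $k$* if $\operatorname{dev}_k(x)\le\gamma'$. A safe point lies within $\gamma s_k/(2L)$ of $z_k$, and its exact trajectory stays safe. A safe point at site $N$ lies within $\epsilon|z_N|/2$ of $z_N$. We also use that $\|\mathbf F_k(x)\|_*\le2L$ whenever $|x-z_k|\le s_k$.

The lower bounds use two systems of labels $\theta$ and cells $U_\theta$ in a space $\mathcal V$.

- *Scalar labels.* Here $\mathcal V=\mathbb R$, $U_0=[-\frac18,\frac18]$ and $U_{\pm1}=\pm[1,\infty)$.
- *Code labels.* Here $\mathcal V=\mathbb R^m$, and the labels form a set $\Theta\subset\{\pm1\}^m$ with pairwise distances at least $1$. The cell $U_\theta$ is the closed ball of radius $\frac18$ about $\theta$. The Gilbert–Varshamov bound provides such a set with at least $2^{m/8}$ elements.

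In both systems $|\theta|\in\{0,1\}$. The cells are convex, contain their labels, and are at least $\frac34$ apart. There is a smooth $g:\mathcal V\to\mathcal V$ that equals $\theta$ within distance $\frac18$ of $U_\theta$, with $g,g',g''$ bounded by an absolute constant. For scalar labels take a smoothed step function. For code labels take $g(v)=\sum_\theta\chi(|v-\theta|^2)\theta$, with a smooth $\chi$ equal to $1$ on $[0,\frac1{16}]$ and $0$ on $[\frac15,\infty)$. The summands have disjoint supports.

Let $\mathcal H\supseteq\mathcal V$ be a real Euclidean space with $1+\dim\mathcal H+\dim\mathcal V\le d$. A *loader* of length $N_1$ consists of affine maps $G_{k,i}:\mathcal H\to\mathcal H$ for $k<N_1$, with sums $G_k=\sum_iG_{k,i}$. Its trajectory $\xi_0=0$, $\xi_{k+1}=\xi_k+G_k(\xi_k)$ must satisfy
$$|\xi_k|\le C_1,\qquad\|\mathbf G_k(\xi_k)\|_*\le\frac{C_1}{\sqrt N},\qquad\|I+G_k'\|\le1+\frac{C_1}N,$$
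and $\mathbf G_k$ must be $(C_1/\sqrt N)$-Lipschitz into $\|\cdot\|_*$. Its *signal* is the projection of $\xi_{N_1}$ onto $\mathcal V$. It is *gentle* if $|\xi_k|^2$ changes by at most $C_1/N$ per site.

Here $C_1\ge1$ is an absolute constant large enough for the two loaders below. Set $K=2C_1$, and take $\epsilon_0\le1/(12K)$.

**Lemma 2 (amplifier).** *Suppose $12K\gamma\le X\le1$ and $X(N-N_1)\ge\sqrt N$. There is a construction of shards $F_{k,i}$ from the maps $G_{k,i}$ of the same GPU with the following properties. For a loader with signal in $XU_\theta$, the network lies in $\mathcal N_{L_0}(r)$, and every $\epsilon$-accurate output determines $\theta$. If that loader is gentle, the network also satisfies R1–R3 and bounded reinforcement for every deviation, with absolute constants.*

*Proof.* Embed $\mathbb R\oplus\mathcal H\oplus\mathcal V$ isometrically in $(\mathbb R^d,|\cdot|)$. Write its points as $x=(\kappa,\xi,\tilde v)$, and let $v$ be the projection of $\xi$ onto $\mathcal V$. The loader acts on $\xi$ only. Set $z_0=(K,0,0)$ and
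$$F_{k,i}(z)=s_{k+1}G_{k,i}(z/s_k)+\mathbf 1_{i=P}\,(s_{k+1}/s_k-1)z.\tag{3}$$
Then $x_k=z_k/s_k$ obeys $x_{k+1}=x_k+G_k(x_k)$. It remains to define $G_k$ on the last $N'=N-N_1$ sites. These maps are public and are assigned to GPU $P$.

*Construction.* If $\gamma=\epsilon$, take them to be zero. Otherwise $r\le\gamma\le X/12$. For $0\le j\le N'$ define
$$\frac1{X_j}=\frac{1-j/N'}X+\frac j{N'},\qquad K_j=\sqrt{K^2-(X_j-X)^2},$$
and for $j<N'$ set
$$G_{N_1+j}(x)=\big((K_{j+1}-K_j)|g_j|^2,\ 0,\ (X_{j+1}-X_j)g_j\big),\qquad g_j=g\big((v+\tilde v)/X_j\big).$$
We have $0\le1/X_j-1/X_{j+1}\le N^{-1/2}$. Hence $X_{j+1}\le2X_j$ and
$$|K_{j+1}-K_j|\le X_{j+1}-X_j\le2X_j^2/\sqrt N.$$
Since $X_j\le1$, these maps and their first two derivatives are bounded by $C/\sqrt N$.

By induction, the trajectory has $\tilde v=(X_j-X)\theta$ at site $N_1+j$. Indeed, $(v+\tilde v)/X_j$ is then a convex combination of $v/X$ and $\theta$, so it lies in $U_\theta$ and $g_j=\theta$. It follows that $\kappa^2+|\tilde v|^2=K^2$ throughout. Moving $x$ by $X/12$ moves $(v+\tilde v)/X_j$ by less than $\frac18$. Thus $G_k'=0$ within distance $r$ of the trajectory in this stage.

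*Membership.* In both cases $K\le|x_k|\le2K$. Equation (3) and the bounds on $\mathbf G_k$ give H1 and H2 with an absolute constant. Since $I+F_k'=(s_{k+1}/s_k)(I+G_k')$, H3 holds with $\nu_k=s_k(1+C_1/N)^k$.

*Decoding.* At the output, $v+\tilde v$ lies in $XU_\theta$ in the first case and in $U_\theta$ in the second. In each case these sets are at least $9K\epsilon$ apart. An accurate output determines $v+\tilde v$ within $2\sqrt2K\epsilon<3K\epsilon$, and so determines $\theta$.

*Gentle loaders.* Now $|x_k|^2$ changes by at most $C_1/N$ at every site. Therefore
$$\Delta_k=|x_{k+1}|^2+(k+1)(|x_{k+1}|^2-|x_k|^2)\in[K^2-C_1,\ 4K^2+C_1].$$
This is R1, and H2 then gives R2 and R3. Finally,
$$\|I+J_k\|^2\le(1+C_1/N)^2s_{k+1}^2/s_k^2\le(1+C/N)\,\sigma_{k+1}^2/\sigma_k^2.\qquad∎$$

### A.3 The deterministic rate

**Proof of the upper bound in Theorem 1.** Use tolerance $\tau_k=\gamma'k/(LMN)$ in the exchange that produces $p_k$, for $1\le k\le N$. Then $|p_k-y_k|\le\tau_k$ and $y_{k+1}=y_k+F_k(p_k)$. If $y_k$ is safe, Lemma 1 and H2 give
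$$\operatorname{dev}_{k+1}(y_{k+1})\le\operatorname{dev}_k(y_k)+\frac{LM\tau_k}{s_ks_{k+1}}\le\operatorname{dev}_k(y_k)+\frac{\gamma'}N.$$
By induction every $y_k$ is safe. Since $\tau_N\le\epsilon|z_N|/2$, the output $p_N$ is accurate.

We have $|p_k-z_k|\le s_k$, so every transmitted vector has norm at most $C$. Comparing volumes shows that, for $\delta\le1$, this ball contains at most $(C/\delta)^d$ points of $\delta\mathbb Z^d$. Use fixed-length indices of these points. A vector out of range, which can occur only outside the class, is sent as zero. The $k$-th exchange costs at most
$$(P-1)d\,\big[\log_2(CP/\tau_k)+\log_2(C/\tau_k)\big].$$
Summing with $\sum_{k=1}^N\log_2(N/k)\le N\log_2e$ proves the bound. ∎

**Proof of the lower bound in Theorem 1.** Set
$$X=12K\gamma\lambda,\quad n=N-\lceil N/\lambda\rceil-1,\quad m=d-3,\quad D=nm,\quad\eta=(12N)^{-1/2}.$$
For small $\epsilon_0$ we have $n\ge N/2$, and the conditions of Lemma 2 hold with $N_1=n+1$. We use scalar labels and $\mathcal H=\mathbb R\oplus\mathbb R^m$, with coordinates $(v,u)$.

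*Step 1: the loader.* GPU $i$ holds $a_i,b_i\in[-1,1]^D$, with rows $a_{k,i},b_{k,i}\in\mathbb R^m$ for $1\le k\le n$. Rows with other indices are zero. Put $\beta_{k,i}=b_{k,i}-b_{k-1,i}$ and
$$G_{k,i}(v,u)=\frac\eta P\big(\langle\beta_{k,i},u\rangle,\ \ a_{k+1,i}-a_{k,i}-v\beta_{k,i}\big),\qquad0\le k\le n.$$
The derivative $G_k'$ is skew-symmetric with norm at most $2\eta$, so $\|I+G_k'\|^2\le1+4\eta^2$.

Let bars denote averages over $i$, and put $\tilde u_k=u_k-\eta\bar a_k$. Then
$$v_{k+1}=v_k+\eta\langle\bar\beta_k,\tilde u_k\rangle+\eta^2\langle\bar\beta_k,\bar a_k\rangle,\qquad\tilde u_{k+1}=\tilde u_k-\eta v_k\bar\beta_k.$$
Drop the forcing term $\eta^2\langle\bar\beta_k,\bar a_k\rangle$, and start from $(1,0)$ at a site $k_0$. For $j>k_0$, summation by parts gives
$$\tilde u_j=-\eta\Big[v_{j-1}\bar b_{j-1}-\bar b_{k_0-1}-\sum_{l=k_0}^{j-2}(v_{l+1}-v_l)\bar b_l\Big].$$
While the total variation of $v$ is at most $\frac12$, this yields $|\tilde u_j|\le3\eta$, and so $|v_{j+1}-v_j|\le6\eta^2=1/(2N)$. By induction the variation never exceeds $\frac12$.

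The forcing terms have total size at most $2n\eta^2\le\frac16$. By superposition, the actual trajectory has $|v_k|\le\frac14$, $|u_k|\le2\eta$ and $|v_{k+1}-v_k|\le4\eta^2$. Every input therefore gives a gentle loader. Its signal is
$$v^*=\eta^2\sum_{k=1}^n\phi_k\langle\bar\beta_k,\bar a_k\rangle,\qquad\phi_k\in[\tfrac12,\tfrac32],\tag{4}$$
where the $\phi_k$ depend only on $b_1,\dots,b_P$.

Call an input *quiet* if $|v^*|\le X/8$. For uniform inputs, conditioning on the $b_i$ gives $\mathbb E(v^*)^2\le9n\eta^4\le1/(16N)$. By Chebyshev's inequality, an input is quiet with probability at least $\frac12$.

*Step 2: a view confines the inputs.* Fix distinct GPUs $i,j$ and the inputs of all the others. The input pairs with $\Pi_i=\omega$ form a rectangle $A_\omega\times A'_\omega$. Write $A_\omega(b_i)=\{a:(a,b_i)\in A_\omega\}$, and define $A'_\omega(b_j)$ likewise.

Take a quiet input in this rectangle. Replacing $a_i$ by any member of $A_\omega(b_i)$ leaves the output of GPU $j$ unchanged. By Lemma 2, the new signal has absolute value below $X$. Replacing $a_j$ by any member of $A'_\omega(b_j)$ leaves the output of GPU $i$ unchanged, with the same consequence. By (4), any $a,a'$ from the same one of these two slices satisfy
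$$\Big|\sum_k\phi_kP\bar\beta_k\cdot(a_k-a'_k)\Big|\le\frac{2XP^2m}{\eta^2}\le48XP^2D.$$
Round each $\phi_k$ down to $\psi_k\in\frac12+X\mathbb Z$. There are at most $(2/X)^n$ vectors $\psi$, and rounding changes the sum by at most $4XPD$. Hence $y_\psi(b_i,b_j)=(\psi_kP\bar\beta_k)_{k=1}^n$ satisfies
$$|y_\psi(b_i,b_j)\cdot(a-a')|\le50XP^2D.\tag{5}$$

*Step 3: volume.* Fix $\omega$ and $\psi$. Let $E$ be the set of pairs $(b_i,b_j)$ for which (5) holds on both slices. Its complement is a projection of a Borel set, so it is Lebesgue measurable. Let $\mu$ denote uniform probability, and put $\alpha(b_i)=\mu(A_\omega(b_i))$ and $\alpha'(b_j)=\mu(A'_\omega(b_j))$.

For fixed $b_i$, the map $b_j\mapsto y_\psi$ is affine and triangular, with determinant $\prod_k\psi_k^m\ge2^{-D}$. By (2),
$$\alpha(b_i)\,\mu\{b_j:(b_i,b_j)\in E\}\le4^{-D}2^D(100\pi eXP^2)^D\le\zeta:=(430XP^2)^D.$$
The same holds with the two GPUs interchanged. The quiet inputs with this $\omega$ and $\psi$ therefore have measure at most
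$$\int_E\alpha\alpha'\le\Big(\int_E\alpha^2\int_E\alpha'^2\Big)^{1/2}\le\zeta\sqrt{\mu(A_\omega)\mu(A'_\omega)}.$$
There are at most $2^\ell$ views of length at most $\ell$, and their rectangles are disjoint. Sum over these views by Cauchy–Schwarz, sum over $\psi$, and average over the other GPUs. This gives
$$\Pr[\text{quiet and }\operatorname{len}\Pi_i\le\ell]\le(2/X)^n\,\zeta\,2^{\ell/2}.$$

*Step 4: counting bits.* Choose $\ell$ so that the right side equals $1/(4P)$. Some quiet input then has $\operatorname{len}\Pi_i>\ell$ for every $i$. Consequently
$$\frac TP\ge\frac\ell2=DZ-n\log_2\frac2X-\log_2(4P),$$
where
$$Z=\log_2\frac1{430XP^2}=\lambda-\log_2\lambda-2\log_2P-\log_2(5160K).$$
If $Z\le0$, the claimed bound is trivial. Otherwise $Z\le\lambda\le\min\{d,N\}$ and $D\ge Nd(1-C/\lambda)$, so $DZ\ge Nd(Z-C)$. Each of the two subtracted terms is at most $Nd$. Dividing $T$ by $2(P-1)Nd$ completes the proof. ∎

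### A.4 The randomized rate

**Lemma 3 (exchange).** *From any state, the randomized $\mathrm{Exchange}(\tau)$ leaves residuals with $\mathbb E\|\mathbf e\|_*^2\le9\tau^2$. If $\mathbb E\|\mathbf e\|_*\le A$ beforehand, its expected cost is at most $CPd\log(2+A/\tau)$.*

*Proof.* The first rounding errors are independent and centered, and each has norm at most $\tau/\sqrt P$. They contribute at most $2\tau$ to $\|\mathbf e\|_*$ in $L^2$. The second rounding error has norm at most $\tau/2$ and contributes at most $\tau$.

Encode each grid integer $t$ with a prefix-free code of length $O(\log(2+|t|))$. In either direction, the expected absolute value of the integers, averaged over coordinates and GPUs, is $O(1+A/\tau)$. Jensen's inequality gives the cost. ∎

**Lemma 4 (window).** *Suppose $y$ is safe at the start of a window. Let $x_k$ be its exact trajectory, and put $\mathbf Y^*=\sum_k\mathbf F_k(x_k)$, summed over the window. Conditionally on the starting state,*
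$$\mathbb E\hat{\mathbf Y}=\mathbf Y^*,\qquad\mathbb E\|\hat{\mathbf Y}-\mathbf Y^*\|_*^2\le Ch^4s^2,$$
*and the three sweeps have expected cost at most $CPd$.*

*Proof.* Consider a sweep with tolerance $\tau=2^{-\ell}\tau_0$. Let $p_k$ be the point at which it evaluates site $k$, and put $\delta_k=(\mathbb E|p_k-x_k|^2)^{1/2}$. Suppose the latest exchange preceded site $k'\le k$ and left residuals $\mathbf e'$. Then $k-k'<\tau$ and
$$p_k-x_k=\sum_{k_0\le j<k'}\big(F_j(p_j)-F_j(x_j)\big)-\sum_{k'\le j<k}F_j(x_j)-\sum_ie'_i.$$
Hence $\delta_k\le(2L+3)\tau+(L/s)\sum_{k_0\le j<k}\delta_j$. Since $w\le2s$, Gronwall's inequality gives $\delta_k\le C\tau$. By H2,
$$\big(\mathbb E\|\mathbf Y_\ell-\mathbf Y^*\|_*^2\big)^{1/2}\le C\tau w/s=C\,2^{-\ell}h^2s.$$
The series $\mathbb E\hat{\mathbf Y}=\mathbb E\mathbf Y_0+\sum_{\ell\ge1}(\mathbb E\mathbf Y_\ell-\mathbb E\mathbf Y_{\ell-1})$ therefore converges absolutely to $\mathbf Y^*$. The mean-square error is at most $Ch^4s^2\sum_{\ell\ge0}(3/4)^\ell$.

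By Lemma 3 and step 1 of Algorithm 1, the first exchange of the sweep has expected cost at most $CPd(1+\ell)$. Since $\tau\le\tau_0\le s$, the residual before each later exchange has expected norm at most $C\lceil\tau\rceil$. Each such exchange thus costs at most $CPd\lceil\tau\rceil/\tau$ in expectation. There are at most $(w-1)/\lceil\tau\rceil$ of them, and
$$\frac{w-1}{\tau_0}=\frac{w(w-1)}{(hs)^2}\le2.$$
A sweep at level $\ell$ therefore has expected cost at most $CPd\,2^\ell$. The sum $\sum_\ell(2/3)^\ell$ converges. ∎

**Proof of the upper bound in Theorem 2.** Within a window $s_k\le\sqrt2s$, so each complete window contributes at least $1/\sqrt2$ to $\sum_k1/(hs_k)\le2\sqrt N/h$. The number of windows is therefore $B\le4\sqrt N/h$.

In a window that starts safely, the new $y$ is the exact image of the old one plus a centered error. By Lemmas 1 and 4, the conditional expectation of $\operatorname{dev}(y)^2$ increases by at most $Ch^4$. Stop this process at the first unsafe window boundary. Markov's inequality gives
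$$\Pr[\text{some boundary is unsafe}]\le\frac{CBh^4}{\gamma'^2}\le\frac{C\sqrt N h^3}{\gamma^2}.$$
Choose $h=c(\gamma^2/\sqrt N)^{1/3}$ so that this is at most $\frac1{10}$.

By Lemma 3, the final exchange leaves $|p-y|\le1/(2L)\le\epsilon|z_N|/2$, except with probability $\frac1{25}$.

We count the bits sent before the stopping time. After a window that started safely,
$$\mathbb E\|\mathbf e\|_*\le3\tau_0+2Lw+Ch^2s\le Cw.$$
The lengths $w$ are nondecreasing, and $w/\tau_0\le(1+1/(hs))^2$. Step 1 of a window thus has expected cost at most $CPd(1+1/(hs))$. The final exchange costs at most $CPd\log N$ in expectation. With Lemma 4, the expected total is at most
$$CPd\sqrt N/h\le CPd\,(N/\gamma)^{2/3}.$$

Abort the protocol at ten times this bound. GPU $P$ takes part in every transmission, so it can enforce the cap by sending a continue-or-stop flag before each bit. This changes the cost by a constant factor. The total failure probability is at most $\frac1{10}+\frac1{25}+\frac1{10}<\frac13$. ∎

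**Proof of the lower bound in Theorem 2.** Set $Q=P-1$, $m=\lfloor(d-1)/3\rfloor$, and
$$w=\lceil(N\gamma^2)^{1/3}\rceil,\quad h=\frac w{\sqrt N},\quad n=\Big\lfloor\frac N{10w}\Big\rfloor,\quad\rho=\frac{32K}{\sqrt n},\quad X=2h^2n\rho.$$
For small $\epsilon_0$ we have $n\ge N/(20w)$, which gives $14K\gamma\le X\le58K\gamma$. We also have $h,\rho,X\le1$. The conditions of Lemma 2 hold with $N_1=5wn\le N/2$. We use code labels and $\mathcal H=\mathbb C^m$, with $\mathcal V$ the imaginary subspace. Products of vectors are coordinatewise.

*Step 1: the loader.* For $1\le t\le n$, GPU $P$ holds $b_t\in\{\pm1\}^m$, and each GPU $i\le Q$ holds $a_{t,i}\in\{\pm1\}^m$. Put $a_t=Q^{-1/2}\sum_ia_{t,i}$ and $\varphi=\arcsin h$. Round $t$ applies five operations to $\xi$, each divided into $w$ equal steps:

1. multiply by $e^{-\mathrm i\varphi b_t}$;
2. add $ha_t$;
3. multiply by $e^{2\mathrm i\varphi b_t}$;
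4. subtract $ha_t$;
5. multiply by $e^{-\mathrm i\varphi b_t}$.

GPU $P$ performs the rotations, through angles at most $\pi/\sqrt N$ per site. In a translation step, the shard of GPU $i\le Q$ is the constant $\pm a_{t,i}/\sqrt{QN}$. Every step is an isometry, and the round has the exact effect
$$\xi\ \mapsto\ \xi+ha_t(e^{\mathrm i\varphi b_t}-e^{-\mathrm i\varphi b_t})=\xi+2\mathrm ih^2a_tb_t.\tag{6}$$

*Step 2: a planted label.* Draw $\theta$ uniformly from $\Theta$, and draw $b$ uniformly. Given these, draw all entries of the $a_{t,i}$ independently, with $\mathbb E[a_{t,i}\mid b,\theta]=\rho\theta b_t/\sqrt Q$.

Given $\theta$, the vectors $W_t=a_tb_t-\rho\theta$ are independent and have independent centered coordinates of variance at most $1$. Doob's maximal inequality gives
$$\Pr\Big[\max_t\Big|\sum_{t'\le t}W_{t'}\Big|>\frac{n\rho}8\Big]\le\frac{64}{n\rho^2}\le\frac1{16}.$$
By Hoeffding's lemma each coordinate $W$ is $1$-subgaussian, so $\mathbb Ee^{W^2/4}\le\sqrt2$. Hence
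$$\Pr[\max_t|W_t|>3]\le n(\sqrt2e^{-9/4})^m\le Ne^{-m}\le\tfrac1{16}.$$

Outside these two events, $|a_t|\le4$ for all $t$. By (6), every round then starts with $|\xi|\le9X/8$, and the signal lies in $XU_\theta$. Within rounds $|\xi|\le10$, so the maps form a loader.

If $w=1$, this loader is gentle. Rotations preserve $|\xi|^2$, and a translation changes it by at most $2h|a_t||\operatorname{Re}\xi|+h^2|a_t|^2$. This is $O(h^2)=O(1/N)$, because each round starts with $\operatorname{Re}\xi=0$ and moves by $O(h)$.

By Lemma 2, GPU $P$ recovers $\theta$ with probability at least $\frac78\cdot\frac23>\frac12$. Fix a random string that achieves this, and let $\Pi$ be the tuple of views. Fano's inequality gives
$$I(\theta;b,\Pi)\ge m/16-1.\tag{7}$$

*Step 3: information per bit.* Let $\mathbb P_\theta$ be the law given $\theta$, and let $\mathbb P_0$ make all signs independent and uniform. Write $a^{(i)}=(a_{t,i})_t$ and
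$$f_i^\theta(\omega,b)=\mathbb P_\theta[a^{(i)}\in A_i(\omega)\mid b].$$
Given $b$, the $a^{(i)}$ are independent under both laws. The product structure of views therefore gives
$$\mathrm{KL}\big(\mathbb P_\theta^{\,b,\Pi}\,\big\|\,\mathbb P_0^{\,b,\Pi}\big)=\sum_{i\le Q}\mathbb E_\theta\log_2\frac{f_i^\theta(\Pi_i,b)}{f_i^0(\Pi_i,b)}.$$

Fix $i$ and condition on the products $a^{(j)}b$ for all $j\le Q$ with $j\ne i$. Under $\mathbb P_\theta$ these are independent of $(a^{(i)},b)$. The holder of $b$ can now simulate every GPU except $i$. Thus $\Pi_i$ is a two-party transcript, and the likelihood ratio of $(b,\Pi_i)$ between correlated and independent inputs is exactly $f_i^\theta/f_i^0$.

After the signs of $a^{(i)}$ are flipped according to $\theta$, Fact 2 applies with correlation $\rho/\sqrt Q$. Averaging over the conditioning bounds the $i$-th term by $(\rho^2/Q)\,\mathbb E_\theta\operatorname{len}\Pi_i$. Mutual information is at most the average divergence from any fixed law, so
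$$I(\theta;b,\Pi)\le2\rho^2T/Q.$$
With (7), this gives $T\ge cQdn\ge c'QdN/w$. Since $w\le2(N\gamma^2)^{1/3}$, the bound follows. ∎

**Proof of Corollary 1.** Every loader in the deterministic lower bound is gentle. At $r=0$ we have $\gamma=N^{-1/2}$ and $w=1$, so the loaders in the randomized lower bound are gentle as well. Both proofs use accuracy only on networks built from such loaders with signal in some $XU_\theta$. By Lemma 2, these networks satisfy the stated hypotheses. ∎
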